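# How Loose Are Orbit-Based Smoothing Certificates? Sharp Bounds for Rotations and Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariances of a classifier can be used to enlarge its randomized smoothing certificate. Schuchardt and Günnemann gave two ways of doing so, a simple orbit-based certificate and a tight one, and observed that for rotations the two nearly agree in practice. We determine how far apart they can be. For $N$ points in dimension $D\le N$, we find the largest factor by which the tight certificate exceeds the orbit-based radius, up to constants independent of $N$ and $D$. It is $\sqrt D$ for rotations and rigid motions, and $\sqrt{N/\log N}\,\min\{D,\log N\}$ for permutations. Combining the two invariances adds a term $\sqrt D\,(N\log N)^{1/4}$, which can be polynomially larger than either factor. In fixed dimension, permutation invariance yields a gain of order at least $N^{1/4}$ at every bounded point cloud, and this exponent is optimal.

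## 1 Introduction

Randomized smoothing [2] proves that a prediction is unchanged within a ball around the input. If the classifier is invariant under a group of isometries, the guarantee extends to all images of the ball. Schuchardt and Günnemann [1] call this the *orbit-based* certificate. They compare it with the *tight* certificate, the strongest guarantee that follows from the invariance and the clean prediction probability.

They prove that the two coincide for translations and that the tight certificate is strictly stronger for rotations. On real point clouds, they measure almost no difference. They leave tight certificates for permutations and reflections open, although the networks they evaluate are permutation invariant. This raises the question: *How much can any certificate with the same information gain over the orbit-based one?*

We answer it without evaluating the tight certificate. Our upper bounds are invariant classifiers that separate any two sufficiently distant orbits. Our lower bounds are distant orbits that no invariant classifier can tell apart under noise.

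Our main contributions are

- matching bounds on the gain for rotations and rigid motions, which does not grow with the number of points,
- matching bounds for permutations, alone and combined with rigid motions, with transitions at $D\asymp\log N$ and $D\asymp\sqrt{N\log N}$,
- a proof that permutation invariance gives a polynomial gain at every bounded input.

## 2 Related work

**Invariance-aware certification.** The closest work is [1], whose definitions we use. Schuchardt, Scholten and Günnemann [3] extend orbit-based guarantees to equivariant tasks and argue that perturbations should be measured in orbit distance. Neither paper bounds the loss of the orbit-based certificate for rotations or permutations.

**Permutation mixtures.** Han and Niles-Weed [4] analyze shuffled product measures by orthogonal expansions. They show that changing one of $N$ components costs $O(N^{-1/2})$ in total variation. We must change a constant fraction of the components, so Lemma 5 uses an expansion of this kind to isolate two terms that our constructions make negligible. Hiding points among samples from a common distribution is an idea from shuffle privacy [5, 6].

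**Wasserstein deconvolution.** Logarithmic rates are known for Gaussian deconvolution in fixed dimension under moment conditions [7], and for uncoupled isotonic regression [8]. We borrow band-limited kernels and moment matching from this literature. Our bounds concern fixed point clouds of arbitrary spread, allow an unknown rigid motion, and are sharp in the dimension. The first step of Lemma 4 is a form of the Rio inequality of Bołbotowski and Bouchitté [9]. We rederive it because we also need a gradient bound.

**Alignment of random data.** The scale $D\asymp\sqrt{N\log N}$ also governs the matching of correlated Gaussian point clouds [10, 11]. The second-moment computation in Appendix C.3 is an analogue of that of Wu, Xu and Yu for Gaussian graphs [12]. These works study random instances, whereas our upper bounds hold for all pairs of inputs.

## 3 Background

### 3.1 Groups and orbit distances

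A point cloud is a matrix $X\in\mathbb R^{N\times D}$ with rows $x_1,\dots,x_N$. We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The group $S(N)$ permutes the rows. The groups in
$$\mathcal R=\{SO(D),\ O(D),\ SE(D),\ E(D)\}$$
apply one isometry of $\mathbb R^D$ to all rows. The *orbit distance* under a group $G$ is
$$d_G(X,X')=\min_{g\in G}\|X-gX'\|.$$

### 3.2 Gray-box certificates

Let $\mu_X$ be the law of $X+\sigma\xi$, where $\xi$ has independent standard normal entries. Fix a clean prediction probability $p\in(\frac12,1)$. The inputs that an invariant base classifier assigns to the predicted class form an invariant Borel set $A$. The tight certificate of [1] certifies the region
$$\mathcal C_G(X)=\Big\{X':\ \inf\{\mu_{X'}(A): A\text{ is }G\text{-invariant},\ \mu_X(A)\ge p\}>\tfrac12\Big\}.$$
The orbit-based certificate certifies the subset $\{X':d_G(X,X')<\sigma\Phi^{-1}(p)\}$, where $\Phi$ is the standard normal CDF.

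## 4 Problem setting

We ask by what factor the orbit-based radius must be enlarged to cover the tight region.

**Definition 1 (Approximation ratio).**
$$\Lambda_G(X)=\sup_{X'\in\mathcal C_G(X)}\frac{d_G(X,X')}{\sigma\Phi^{-1}(p)},\qquad \Lambda_G=\sup_X\Lambda_G(X).$$

By scaling, $\Lambda_G$ does not depend on $\sigma$. For translations it equals $1$ [1, Theorem 4].

Throughout, $N\ge2$, $1\le D\le N$ and $L=\log N$. We write $a\asymp b$ if $a/b$ lies between two positive constants that depend only on $p$.

## 5 Worst-case approximation ratios

### 5.1 Proof methodology

Define
$$\mathrm{TV}_G(X,X')=\sup_{A\ G\text{-invariant}}|\mu_X(A)-\mu_{X'}(A)|,\qquad \mathrm{err}_G=1-\mathrm{TV}_G.$$
Thus $\mathrm{err}_G(X,X')$ is the least total error $\mu_X(A^c)+\mu_{X'}(A)$ of an invariant test. Let $\tilde X$ denote $X$ with its centroid subtracted from each row. The following lemma reduces certification to testing (proof in Appendix A).

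**Lemma 1.**

*(a) If $\mathrm{TV}_G(X,X')<p-\frac12$, then $X'\in\mathcal C_G(X)$.*

*(b) If $\mathrm{err}_G(X,X')<1-p$, then $X'\notin\mathcal C_G(X)$.*

*(c) Let $G$ be a closed subgroup of $S(N)\times O(D)$, and let $G^+$ be generated by $G$ and the translations. Then $d_{G^+}(X,X')=d_G(\tilde X,\tilde X')$ and $\mathrm{TV}_{G^+}(X,X')=\mathrm{TV}_G(\tilde X,\tilde X')$.*

We prove the upper bounds of the next three theorems in Appendix B and the lower bounds in Appendix C.

### 5.2 Rotation and roto-translation invariance

**Theorem 1.** *For every $H\in\mathcal R$, we have $\Lambda_H\asymp\sqrt D$.*

**Comparison to prior work.** In two and three dimensions, the orbit-based certificate is therefore optimal up to a constant factor. This supports the experimental finding of [1]. The factor is uniform over the number of points, the noise level and the input, including collinear inputs and inputs of small norm.

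### 5.3 Permutation invariance

**Theorem 2.** *We have $\Lambda_{S(N)}\asymp\sqrt{N/L}\,\min\{D,L\}$.*

**Interpretation.** The orbit-based certificate allows a root-mean-square displacement of order $\sigma/\sqrt N$ per point, after optimal matching. In three dimensions, the tight certificate can allow order $\sigma/\sqrt{\log N}$, and never more.

**Comparison to other groups.** For any group of isometries, the invariant set $\{Z:d_G(Z,X)<d/2\}$ separates two orbits at distance $d$ unless $\sigma\|\xi\|\ge d/2$. Hence $\Lambda_G=O(\sqrt{ND})$ always. Permutations attain this ceiling when $D\asymp L$.

### 5.4 Simultaneous permutation and rotation invariance

Point cloud networks such as those evaluated in [1] have both kinds of invariance.

**Theorem 3.** *For every $H\in\mathcal R$,*
$$\Lambda_{S(N)\times H}\asymp
\begin{cases}
D\sqrt{N/L}&\text{if } D\le L,\\
\sqrt{NL}&\text{if } L\le D\le\sqrt{NL},\\
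\sqrt D\,(NL)^{1/4}&\text{if }\sqrt{NL}\le D\le N.
\end{cases}$$

**Interaction of the invariances.** In the first two regimes, the ratio is that of permutations alone. In the third, the invariances reinforce each other. At $D=N$, rotations give $N^{1/2}$ and permutations give $(N\log N)^{1/2}$, while together they give $N^{3/4}(\log N)^{1/4}$.

## 6 A gap at every input

The lower bounds above use specially chosen point clouds. One might hope that the orbit-based certificate remains accurate on ordinary ones. For large permutation-invariant inputs of bounded extent, it never does.

**Theorem 4.** *Fix $D$, $p$ and $B>0$. Let $G$ be $S(N)$ or $S(N)\times H$ with $H\in\mathcal R$. There are constants $c,C,N_0>0$ such that the following holds for $N\ge N_0$. Every $X$ whose points lie within distance $B\sigma$ of their centroid satisfies*
$$\Lambda_G(X)\ge cN^{1/4}.$$
*The exponent is optimal, since $\Lambda_G(0)\le CN^{1/4}$.*

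The proof is in Appendix D. The theorem covers point clouds normalized to the unit ball and smoothed with a fixed $\sigma$. For such clouds, $\|X\|/\sigma$ can be of order $\sqrt N$. The criterion suggested in [1] for rotations, that $\sigma$ be small relative to $\|X\|$, thus does not carry over to permutations.

## 7 Limitations

Our results determine orders of growth at fixed $p$. The constants, particularly in Appendix C.2, are far too poor to predict the gain on a given dataset. The ratio measures the most distant certified perturbation, so a large ratio does not imply a gain in every direction. Finally, we do not give an algorithm for evaluating tight certificates.

## 8 Conclusion

We have determined how far orbit-based smoothing certificates can be improved under rigid motions, permutations and their combination. In low dimension, rigid motions leave only a constant factor to gain. Permutations leave a polynomial factor at every bounded input, which makes them the natural target for future gray-box certificates.

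## A Proof of Lemma 1

In all appendices, $\sigma=1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $p$ and may change between lines.

By integrating over level sets, the supremum defining $\mathrm{TV}_G$ is unchanged if indicators are replaced by invariant functions with values in $[0,1]$. We use this freely.

(a) Every feasible $A$ has $\mu_{X'}(A)\ge p-\mathrm{TV}_G(X,X')>\frac12$.

(b) Some invariant $A$ has $\mu_X(A)>p$ and $\mu_{X'}(A)<1-p<\frac12$.

(c) Centering is the orthogonal projection along the subspace of translations, and it commutes with $G$. This gives the identity for distances.

A $G^+$-invariant function is $G$-invariant and has the same mean under $\mu_X$ and $\mu_{\tilde X}$. Conversely, let $h$ be $G$-invariant, and let $\zeta$ be standard Gaussian on the subspace of translations. Then $h^+(Z)=\mathbb E\,h(\tilde Z+\zeta)$ is $G^+$-invariant. For every $X$, its mean under $\mu_X$ is the mean of $h$ under $\mu_{\tilde X}$. ∎

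## B Proofs of the upper bounds in Theorems 1–3

By Lemma 1(c), it suffices to consider groups without translations. We use three standard facts about a standard Gaussian $\xi$.

- A $1$-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- If $\xi$ is an $n\times r$ matrix, then $\mathbb E\|\xi\|_{\rm op}\le\sqrt n+\sqrt r$.
- For locally Lipschitz $F$ and $q\ge2$, we have $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}$ [13].

### B.1 Tests from smooth statistics

**Lemma 2.** *Let $V$ be $G$-invariant with $M$-Lipschitz gradient. Suppose that its means under $\mu_X$ and $\mu_{X'}$ differ by at least $\Delta$, and that $\mathbb E\|\nabla V\|^2\le s^2$ under both. Then*
$$\mathrm{err}_G(X,X')\le C\exp\big(-c\min\{\Delta^2/s^2,\ \Delta/M\}\big).$$

*Proof.* Apply the third fact to $\|\nabla V\|$ and then to $V$. Under either measure,
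$$\|V-\mathbb EV\|_{L^q}\le C(\sqrt q\,s+qM).$$
For $q=c\min\{\Delta^2/s^2,\Delta/M\}$, the right side is at most $\Delta/(2e)$. If $q\ge2$, Markov's inequality shows that thresholding $V$ midway between its means has total error at most $2e^{-q}$. If $q<2$, the claim is trivial. ∎

### B.2 Rotations

**Lemma 3.** *Let $H\in\{O(D),SO(D)\}$ and $d=d_H(X,X')$. Then*
$$\mathrm{err}_H(X,X')\le C\exp\Big(-\frac{c\,d^4}{d^2+D^2}\Big).$$

*Proof.* **Case 1: $H=O(D)$.** Both sides are continuous in $(X,X')$, and $D\le N$. We may therefore assume that $X^TX'$ is invertible. Replace $X'$ by the closest point of its orbit. By the polar decomposition, $X^TX'$ is then symmetric positive definite.

The matrix $T=X'(X^TX')^{-1}X'^T$ is positive semidefinite and satisfies $TX=X'$. Let $\Pi$ project onto the span of the columns of $X$ and $X'$, and set
$$P=\Pi(T-I)(T+I)^{-1}\Pi.$$
Then $P$ is symmetric, has operator norm at most $1$ and rank at most $2D$, and satisfies $P(X+X')=X'-X$.

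The statistic $V(Z)=\frac12\operatorname{tr}(Z^TPZ)$ is invariant and has gradient $PZ$. Its two means differ by
$$V(X')-V(X)=\tfrac12\langle X'-X,\,P(X+X')\rangle=\tfrac12d^2.$$
The matrices $PX$ and $PX'$ equal $\frac12(I\mp P)(X'-X)$, so they have norm at most $d$. Hence $\mathbb E\|PZ\|^2\le d^2+2D^2$ under both measures. Lemma 2 gives the claim.

**Case 2: $H=SO(D)$.** If $d_{O(D)}(X,X')\ge d/4$, use Case 1. If $d<32\sqrt D$, the claim is trivial. Otherwise, $d\ge32\sqrt D$ and $\|X'R-X\|<d/4$ for some orthogonal $R$ with $\det R=-1$.

Let $s$ be the smallest singular value of $X$. Reflecting the corresponding right singular direction moves $X$ by $2s$. Thus $d<d/4+2s$, that is, $s>3d/8$.

Put $U=X(X^TX)^{-1/2}$, so that $U^TX\succeq sI$. The set $A=\{Z:\det(U^TZ)>0\}$ is $SO(D)$-invariant. Suppose that $\|U^T\xi\|_{\rm op}<d/8$. Then $U^T(X+\xi)$ and $U^T(X'+\xi)R$ both lie within operator distance less than $s$ of $U^TX$, so both have positive determinant. Hence $X+\xi\in A$ and $X'+\xi\notin A$. Since $d/8\ge2\sqrt D+d/16$, the supposition fails with probability at most $e^{-d^2/512}$. ∎

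By Lemma 1(b), certified points satisfy $d^4\le C(d^2+D^2)$, and so $d^2\le CD$. This is the upper bound in Theorem 1.

### B.3 Permutations in high dimension

Let $G=S(N)\times H$, where $H$ is $O(D)$, $SO(D)$ or trivial. For each $\pi\in S(N)$, take an $H$-invariant test $A_\pi$ of $X$ against $\pi X'$. Put $A_0=\bigcap_\pi A_\pi$ and $A=\bigcup_\pi\pi^{-1}A_0$. Then $A$ is $G$-invariant, and
$$\mu_X(A^c)\le\sum_\pi\mu_X(A_\pi^c),\qquad \mu_{X'}(A)\le\sum_\pi\mu_{\pi X'}(A_\pi).$$
Therefore $\mathrm{err}_G(X,X')\le e^{NL}\max_\pi\mathrm{err}_H(X,\pi X')$.

Let $X'$ be certified and $d=d_G(X,X')$. For trivial $H$, half-space tests have total error at most $2e^{-d^2/8}$, so $d^2\le CNL$. For the other groups, Lemma 3 gives $d^4\le CNL(d^2+D^2)$, and so
$$d^2\le C\big(NL+D\sqrt{NL}\big).$$
This proves the upper bounds in Theorems 2 and 3 when $D\ge c_0L$, for any fixed $c_0>0$. It also proves them when $N$ is bounded.

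### B.4 Permutations in low dimension

**Lemma 4.** *There are absolute constants $c_0,C_0$ such that, if $D\le c_0L$ and $d_{S(N)}(X,X')^2\ge C_0ND^2/L$, then $\mathrm{err}_{S(N)}(X,X')\le Ce^{-c\sqrt N}$.*

*Proof.* Order the rows so that the identity is an optimal matching. Put $\delta_i=x_i'-x_i$ and $d^2=\sum_i|\delta_i|^2$.

**A separating potential.** The pairs $(x_i,x_i')$ are cyclically monotone. Hence there is a convex $\varphi$ with $x_i'\in\partial\varphi(x_i)$ for all $i$ [14]. Its proximal map $J$ is a gradient, $\mathrm{id}-2J$ is $1$-Lipschitz, and $J(x_i+x_i')=x_i$ [15].

Choose $u$ with $\nabla u(z)=z-J(2z)$. This gradient is $1$-Lipschitz and equals $\delta_i/2$ at the midpoint of $x_i$ and $x_i'$. Taylor expansion at the midpoint gives
$$u(x_i')-u(x_i)\ge\tfrac14|\delta_i|^2,\qquad |\nabla u(x_i)|,\ |\nabla u(x_i')|\le|\delta_i|.\tag{1}$$

**Removing the noise.** Fix an even Schwartz probability density $k$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$. For $t\ge1$, define $\kappa_t$ by $\hat\kappa_t(\omega)=\hat k(\omega/t)e^{\omega^2/2}$. It has integral $1$, and its convolution with the standard normal density is $k_t(z)=tk(tz)$. By Cauchy–Schwarz and Plancherel,
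$$\int(1+|z|)|\kappa_t(z)|\,dz\le C\big(\|\hat\kappa_t\|_{L^2}+\|\hat\kappa_t''\|_{L^2}\big)\le e^{C_1t^2}.$$
Set $c_0=1/(8C_1)$ and $t^2=c_0L/D\ge1$. The product kernel $K=\kappa_t^{\otimes D}$ then satisfies
$$\int(1+|z|)|K(z)|\,dz\le e^{C_1Dt^2}=N^{1/8}=:M.$$

Let $v=u*K$. Its gradient is $M$-Lipschitz, and $|\nabla v-\nabla u|\le M$ everywhere. The mean of $v$ under $\mathcal N(x,I)$ is $(u*k_t^{\otimes D})(x)$. Since $k_t$ is centered, this differs from $u(x)$ by at most $CD/t^2\le C_2D^2/L$.

**The test.** Take $V(Z)=\sum_iv(z_i)$ and $C_0=\max\{1,16C_2\}$. By (1), the two means differ by at least
$$\tfrac14d^2-2C_2ND^2/L\ge\tfrac18d^2=:\Delta.$$
Under both measures,
$$\mathbb E\|\nabla V\|^2\le3(d^2+ND+NM^2)\le3d^2+CN^{5/4}=:s^2.$$
As $d^2\ge N/L$, both $\Delta^2/s^2$ and $\Delta/M$ are at least $c\sqrt N$. Apply Lemma 2. ∎

With Lemma 1(b), this completes the upper bound in Theorem 2.

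### B.5 Permutations and rotations in low dimension

Let $G=S(N)\times H$ with $H\in\{O(D),SO(D)\}$. Assume $D\le c_0L$ and $d_G(X,X')^2\ge C_0ND^2/L$. We show that $\mathrm{err}_G(X,X')\to0$ uniformly as $N\to\infty$, which completes the upper bound in Theorem 3.

We combine tests over nets, in the manner of Le Cam [16]. The clouds may be arbitrarily large, so only the local size of the nets can be bounded.

Write $d_S=d_{S(N)}$. Choose maximal subsets $\{X_i\}\subset HX$ and $\{Y_j\}\subset HX'$ with pairwise $d_S$-distances greater than $1$. They are finite by compactness. Put $\varrho=2\sqrt{ND}+1$, and write $i\sim j$ if $d_S(X_i,Y_j)\le2\varrho$.

**Every index has at most $e^{CL^3}$ neighbors.** Among the rows of $X'$, choose a basis of the row space with maximal volume. By Cramer's rule, each row is a combination of these at most $D$ basis rows with coefficients in $[-1,1]$. The same coefficients work for every $Y_j$.

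Fix $i$. If $j\sim i$, every row of $Y_j$ lies within $2\varrho$ of some row of $X_i$. The union of these $N$ balls can be split into $e^{CDL}$ cells of diameter at most $1/(D\sqrt N)$. If corresponding basis rows of $Y_j$ and $Y_{j'}$ lie in the same cells, then $\|Y_j-Y_{j'}\|\le1$, so $j=j'$. Thus $i$ has at most $e^{CD^2L}\le e^{CL^3}$ neighbors. The argument for fixed $j$ is symmetric.

**The test.** For $i\sim j$, Lemma 4 gives an $S(N)$-invariant test $A_{ij}$ of $X_i$ against $Y_j$ with total error at most $\epsilon=Ce^{-c\sqrt N}$. Define
$$A=\bigcup_i\Big(\{Z:d_S(Z,X_i)\le\varrho\}\cap\bigcap_{j\sim i}A_{ij}\Big).$$
By Cauchy–Schwarz, $\mu_W(E)\le2\sqrt{\mu_{W'}(E)}$ whenever $E$ is $S(N)$-invariant and $d_S(W,W')\le1$.

Let $Z=W+\xi$. Except with probability $e^{-ND/2}$, we have $\|\xi\|\le2\sqrt{ND}$, and then the following hold.

- If $W\in GX$, choose $i$ with $d_S(W,X_i)\le1$. Then $Z\notin A$ forces $Z\notin A_{ij}$ for some $j\sim i$.
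- If $W\in GX'$, choose $j$ with $d_S(W,Y_j)\le1$. Then $Z\in A$ forces $Z\in A_{ij}$ for some $i\sim j$, by the triangle inequality.

So $A$ errs with probability at most $e^{-ND/2}+2e^{CL^3}\sqrt\epsilon=o(1)$ at every point of both orbits. Averaging its indicator over $G$ gives an invariant test with the same guarantee. ∎

## C Proofs of the lower bounds in Theorems 1–3

Taking $X=0$ and centered $X'$ shows that $\Lambda_G\ge1$. We may thus assume that $N$ is large and, for Theorem 1, that $D$ is large.

Both $d_G$ and $\mathrm{TV}_G$ decrease as $G$ grows. It therefore suffices to bound $\mathrm{TV}_G$ for the smallest group in question and $d_G$ for the largest.

### C.1 Replacing a block of points

Let $Q$ be a probability measure on $\mathbb R^D$ with positive density. Let $g_x$ be the density of $\mathcal N(x,I)$ with respect to $Q$. Norms of functions below are $L^2$ norms with respect to powers of $Q$.

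**Lemma 5.** *Let $\nu,\nu'$ be product measures on $(\mathbb R^D)^N$ that differ only in $b$ factors, where they equal $\mathcal N(x_i,I)$ and $\mathcal N(x_i',I)$ for $i\le b$. Suppose that $n$ of the other factors equal $Q$. Assume $\|g_{x_i}\|,\|g_{x_i'}\|\le M$ and $\theta:=bM/\sqrt n\le\frac12$. Put*
$$\alpha_j=\Big\|\sum_{i\le b}g_{x_i}^{\otimes j}-\sum_{i\le b}g_{x_i'}^{\otimes j}\Big\|,\qquad j=1,2.$$
*Then every $S(N)$-invariant $A$ satisfies*
$$|\nu(A)-\nu'(A)|\le\frac{\alpha_1}{\sqrt n}+\frac{\alpha_2}n+2\theta^3.$$

*Proof.* After integrating out the remaining factors, it suffices to compare the symmetrized laws of $n'=n+b$ points. Let $f_i=g_{x_i}-1$. This is the orthogonal projection of $g_{x_i}$ onto mean-zero functions. The bounds $M,\alpha_1,\alpha_2$ therefore remain valid with $f$ in place of $g$.

The first symmetrized law has density
$$\sum_{k=0}^b\operatorname{Sym}F_k,\qquad F_k=\sum_{i_1<\dots<i_k}f_{i_1}\otimes\dots\otimes f_{i_k},$$
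with respect to $Q^{\otimes n'}$. Here $\operatorname{Sym}$ averages over permutations of all $n'$ variables. Define $F_k'$ likewise.

Suppose $F$ has mean zero in each of its $k$ variables. Then $\operatorname{Sym}F$ is an average of $\binom{n'}k$ orthogonal functions of norm at most $\|F\|$. So $\|\operatorname{Sym}F\|\le\binom{n'}k^{-1/2}\|F\|$. We use this to bound $\|\operatorname{Sym}(F_k-F_k')\|$.

- For $k=1$, it is at most $\alpha_1/\sqrt n$.
- For $k=2$, use $\operatorname{Sym}F_2=\frac12\operatorname{Sym}(F_1^{\otimes2}-\sum_if_i^{\otimes2})$. The norm is at most $(2bM\alpha_1+\alpha_2)/(\sqrt2\,n)\le\alpha_1/\sqrt n+\alpha_2/n$.
- For $k\ge3$, it is at most $2\binom bkM^k\binom{n'}k^{-1/2}\le2\theta^k$. These terms sum to at most $4\theta^3$.

Total variation is at most half the $L^2$ distance between the densities. ∎

### C.2 Point clouds from linear codes

The next lemma, with Lemma 1(a), gives the lower bounds in Theorem 2 and in the first two regimes of Theorem 3.

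**Lemma 6.** *For large $N$, there are $X,X'$ with*
$$\mathrm{TV}_{S(N)}(X,X')\le CN^{-1/5},\qquad d_{S(N)\times E(D)}(X,X')^2\ge c\,\frac NL\min\{D,L\}^2.$$

*Proof.* Put $\ell=\lfloor L/20\rfloor$, $r=\min\{D,\ell\}$ and $m=\lfloor\ell/r\rfloor$. Then $\ell/2\le mr\le\ell$. All points will lie in $\mathbb R^r\subset\mathbb R^D$.

**A code.** We use the Gilbert–Varshamov argument. At most $2^{0.47r}$ words of $\mathbb F_2^r$ have weight below $r/10$. Let $\mathcal K^\perp$ be a maximal subspace whose nonzero words have weight at least $r/10$.

By maximality, every word is at distance less than $r/10$ from $\mathcal K^\perp$. So its dual $\mathcal K$ has at most $2^{0.47r}$ words. Since $2^{0.94r}<2^r$, some word $w$ has distance at least $r/10$ from $\mathcal K$.

**Two blocks.** For $\varepsilon\in\{0,1\}^{r\times m}$, let $s(\varepsilon)\in\mathbb Z^r$ be its vector of row sums. Let $\eta>0$ be a small absolute constant, and define $\lambda$ by $\lambda^2m^2r=\eta L$. Consider the multisets
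$$\mathcal B=\{\lambda s(\varepsilon):s(\varepsilon)\bmod2\in\mathcal K\},\qquad \mathcal B'=\{\lambda s(\varepsilon):s(\varepsilon)\bmod2\in w+\mathcal K\}.$$
They have the same size $b\le2^\ell\le N^{1/20}$. Their points satisfy $|x|^2\le\eta L$, and $0\in\mathcal B$. Any $x\in\mathcal B$ and $x'\in\mathcal B'$ differ in at least $r/10$ coordinates, so
$$|x-x'|^2\ge\frac{\lambda^2r}{10}=\frac{\eta L}{10m^2}\ge\frac{c\min\{D,L\}^2}L.\tag{2}$$

The difference between the indicators of the two conditions on $\varepsilon$ is a linear combination of the functions $(-1)^{\langle y,s(\varepsilon)\rangle}$ with $y\in\mathcal K^\perp\setminus\{0\}$. Each is the parity of at least $mr/10\ge L/800$ bits. It is thus orthogonal to all polynomials in $\varepsilon$ of smaller degree. So $\mathcal B$ and $\mathcal B'$ have the same moments of every degree below $L/800$.

Take $Q=\mathcal N(0,I)$, for which $\langle g_x,g_y\rangle=e^{\langle x,y\rangle}$. For $j=1,2$,
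$$\alpha_j^2=\sum_k\frac{j^k}{k!}\Big\|\sum_{x\in\mathcal B}x^{\otimes k}-\sum_{x\in\mathcal B'}x^{\otimes k}\Big\|^2\le4b^2\sum_{k\ge L/800}\frac{(2\eta L)^k}{k!}\le4b^2\eta^{L/800}N^2.$$
For small enough $\eta$, we obtain $\alpha_j\le N^{-3}$ and $\|g_x\|\le N^{\eta/2}\le N^{1/20}$ on both blocks.

**The clouds.** Let $X$ contain $\lfloor N/(4b)\rfloor$ copies of $\mathcal B$, and let $X'$ contain as many copies of $\mathcal B'$. Add to both the $3r$ anchor points
$$4^jt\,e_j,\qquad 2\cdot4^jt\,e_j,\qquad -3\cdot4^jt\,e_j\qquad(j=1,\dots,r),$$
where $t$ is large and the $e_j$ are coordinate vectors. Place the remaining points, at least $N/2$ of them, at the origin.

Replace the blocks one at a time and apply Lemma 5 with $n=\lceil N/2\rceil$. For every $t$,
$$\mathrm{TV}_{S(N)}(X,X')\le CN\big(N^{-3}+N^{3/10-3/2}\big)\le CN^{-1/5}.$$

**Their distance.** The anchors sum to zero and the blocks have equal first moments. So $X$ and $X'$ have a common centroid, independent of $t$, and an optimal rigid motion fixes it. The optimal cost is at most $\|X-X'\|$, which is also independent of $t$.

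Fix $N$ and let $t\to\infty$. The anchors have distinct norms proportional to $t$, so an optimal matching eventually matches each anchor to itself. The linear part $R_t$ of the optimal motion then satisfies $R_te_j\to e_j$ for $j\le r$. Thus the motion tends to the identity on $\mathbb R^r$.

At least $N/8$ points from copies of $\mathcal B'$ are matched to points of $\mathcal B$, which includes the origin. For large $t$, (2) gives the claimed distance. ∎

### C.3 Gaussian point clouds

It remains to prove the lower bounds in Theorem 1 and in the third regime of Theorem 3. Put $r=\lfloor D/100\rfloor$, and choose the other parameters as follows, with $\eta=\eta(p)$ small.

| | $n$ | $F$ | $q$ |
|---|---|---|---|
| Theorem 1 | $D$ | $O(r)$ | $\eta/D^2$ |
| Theorem 3, $D\ge\sqrt{NL}$ | $N$ | $S(N)\times O(r)$ | $L/(8N)$ |

In both cases, $n$ is large and $\sqrt n\le r\le n/100$. Let $\rho=q^{1/4}$ and $\tau=\rho/\sqrt{1-\rho^2}$. Let $W,W'$ be independent standard Gaussian $n\times r$ matrices. Obtain $X,X'$ by padding $\tau W,\tau W'$ with zeros.

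The map $R\mapsto\operatorname{diag}(R,\det R,1,\dots,1)$ embeds $O(r)$ in $SO(D)$. Integrating out the noise in the padding therefore turns any invariant test into an $F$-invariant test on $\mathbb R^{n\times r}$. So it suffices to bound $\mathrm{TV}_F(\tau W,\tau W')$.

**Reduction to counting invariants.** Let $a_k$ be the dimension of the space of homogeneous $F$-invariant polynomials of degree $k$. The invariant mean-zero functions in Gaussian $L^2$ have an orthonormal basis $(\psi_j)$ with $a_k$ elements in the $k$-th Hermite space. Write $k_j$ for the degree of $\psi_j$.

Let $h$ be invariant with values in $[0,1]$. Mehler's formula and Cauchy–Schwarz give
$$\Big|\mathbb E_\xi\,h\big(\rho W+\sqrt{1-\rho^2}\,\xi\big)-\mathbb E\,h(\xi)\Big|\le\frac12\Big(\sum_j\rho^{2k_j}\psi_j(W)^2\Big)^{1/2}.$$
The first argument of $h$ is a fixed multiple of $\tau W+\xi$. By the triangle and Jensen inequalities,
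$$\mathbb E\,\mathrm{TV}_F(\tau W,\tau W')\le\Big(\sum_{k\ge1}a_k\rho^{2k}\Big)^{1/2}.\tag{3}$$

**Counting.** The $O(r)$-invariant polynomials are generated by the inner products of rows [17]. The sum in (3) is thus $\sum_{k\ge1}a_{2k}q^k$. For $F=O(r)$, it is at most $(1-q)^{-n^2}-1\le e^{2\eta}-1$.

For $F=S(N)\times O(r)$, symmetrize the monomials in the inner products. This shows that $a_{2k}$ is at most the number of unlabeled multigraphs with $k$ edges, loops allowed, on at most $N$ vertices, none of them isolated.

Such a multigraph on $v$ vertices contains a skeleton, consisting of a spanning forest and one loop on each single-vertex component. There are at most $4^v$ skeletons, and each has at least $v/2$ edges. The other edges form a multiset on at most $vN$ pairs of vertices. Hence
$$\sum_{k\ge1}a_{2k}q^k\le\sum_{v\ge1}\big(4\sqrt q\,(1-q)^{-N}\big)^v\le\sum_{v\ge1}\big(4\sqrt q\,N^{1/4}\big)^v=o(1).$$

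In both cases, Markov's inequality gives $\mathrm{TV}_F(\tau W,\tau W')<p-\frac12$ with probability at least $\frac34$.

**Distance.** Discard the last $N-n$ rows, and let $\|\cdot\|_*$ denote the nuclear norm. For each group $G$ in question, optimizing over translations and orthogonal maps gives
$$\tau^{-2}d_G(X,X')^2\ge\|\tilde W\|^2+\|\tilde W'\|^2-2\max_{\pi\in S(n)}\|\tilde W^T\pi W'\|_*.$$
With probability $1-o(1)$, the first two terms are each at least $0.9nr$, and $\|W\|_{\rm op}\le2\sqrt n$.

Given such a $W$, the function $W'\mapsto\|\tilde W^T\pi W'\|$ is $2\sqrt n$-Lipschitz and has mean at most $2r\sqrt n$. By concentration and a union bound over $\pi$, with probability $1-o(1)$,
$$\max_\pi\|\tilde W^T\pi W'\|_*\le\sqrt r\cdot2\sqrt n\,\big(r+2\sqrt{n\log n}\big)\le0.4nr.$$

Consequently, some realization has $X'\in\mathcal C_G(X)$ and $d_G(X,X')^2\ge\tau^2nr\ge\sqrt q\,nr$. This is at least $cD$ in the first case and at least $cD\sqrt{NL}$ in the second. ∎

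## D Proof of Theorem 4

Constants in this appendix may depend on $D$, $B$ and $p$. Translate $X$ so that it is centered, and write $x_i=r_i\omega_i$ with $r_i\geq 0$ and $|\omega_i|=1$. Let $\lambda=\eta N^{-1/4}$, with $\eta\le1$ to be chosen, and let $k=\lceil L\rceil$.

Partition the rows into blocks with sizes between $N^{1/10}$ and $3N^{1/10}$. For large $N$, every block has at least $4(k+1)^D$ rows.

**Two roundings.** We round the radii by a vertex argument in the style of Beck and Fiala [18]. Let $\Gamma$ be either $\lambda\mathbb Z$ or $\lambda(\mathbb Z+\frac12)$. For each $i$, choose a closed interval between consecutive points of $\Gamma$ that contains $r_i$.

For a block $I$, consider all $(t_i)_{i\in I}$ for which $r_i+t_i$ stays in its interval and
$$\sum_{i\in I}t_i\,\partial_{\omega_i}P(x_i)=0\quad\text{for every polynomial }P\text{ of degree at most }k.\tag{4}$$
This is a polytope containing $0$. Since (4) imposes at most $(k+1)^D$ linear constraints, a vertex has $r_i+t_i\in\Gamma$ for at least three quarters of the block. Choose a vertex for each block and set $y_i=x_i+t_i\omega_i$.

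The two choices of $\Gamma$ give clouds $Y^{(1)}$ and $Y^{(2)}$. Both are centered, by (4) for linear $P$. Each $\Gamma$ is symmetric about $0$, so at least three quarters of the rows of each cloud have their norm in the respective grid. Under any matching, at least $N/2$ pairs then have norms differing by at least $\lambda/2$. By Lemma 1(c),
$$d_{S(N)\times E(D)}\big(Y^{(1)},Y^{(2)}\big)\ge\lambda\sqrt{N/8}.$$
By the triangle inequality, one of the two clouds, call it $Y$, satisfies
$$d_G(X,Y)\ge\lambda\sqrt{N/32}=\eta N^{1/4}/\sqrt{32}.$$

**The rounding is certified.** All rows of $X$ and $Y$ have norm at most $B+1$. Let $Q$ have density proportional to $\exp(-(|z|+B+1)^2/2)$. There is a constant $\beta\in(0,1)$ with $\mathcal N(x,I)\ge\beta Q$ for all $|x|\le B+1$. Each noisy point can therefore be generated by a procedure that samples from $Q$ with probability $\beta$.

Change $X$ into $Y$ one block at a time. In each step, condition on which points outside the block are sampled from $Q$. Except with probability $e^{-cN}$, there are at least $\beta N/2$ of them, and Lemma 5 applies.

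The map $x\mapsto g_x$ extends to an entire function from $\mathbb C^D$ to $L^2(Q)$. Indeed, the Gaussian density is entire in its mean, and the norms $\|g_x\|$ are locally bounded. So on the ball of radius $B+1$, the map and its first two derivatives are bounded. By Cauchy's estimates, its derivative there is within $C2^{-k}\le CN^{-1/2}$ of the derivative of its Taylor polynomial of degree $k$.

For a block of size $b$, (4) and $|t_i|\le\lambda$ now give
$$M\le C,\qquad\alpha_1\le Cb\big(\lambda N^{-1/2}+\lambda^2\big),\qquad\alpha_2\le Cb\lambda.$$
Summing the bound of Lemma 5 over the blocks,
$$\mathrm{TV}_{S(N)}(X,Y)\le C\big(\sqrt N\lambda^2+\lambda+N^{-3/10}\big)+Ne^{-cN}=C\eta^2+o(1).$$
For small $\eta$ and large $N$, this is below $p-\frac12$. Hence $Y\in\mathcal C_G(X)$, which proves the lower bound.

**Optimality.** Let $X=0$. By Lemma 1(c), we may assume that $G$ contains no translations, so that $d=d_G(0,X')=\|X'\|$. Apply Lemma 2 to $V(Z)=\frac12\|Z\|^2$, with $\Delta=d^2/2$, $s^2=d^2+ND$ and $M=1$. Certified points satisfy $d^4\le C(d^2+ND)$, and therefore $d\le CN^{1/4}$. ∎
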